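# A Universal Bound on the Number of Latent Confounders for Truncated Cumulants, Exponential from Order Six

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the cumulants through order $L$ of $p$ observed variables are compatible with a given causal order in a linear non-Gaussian model, when the number of independent latent confounders is finite but otherwise unrestricted. We prove that $(2L-1)^{p+L-2}$ confounders always reproduce these cumulants exactly, with the direct effects unchanged. Compatibility is therefore semialgebraic and decidable without any assumed bound on confounding.

The worst-case number of confounders changes character at order six. For $L\le5$ it is at most the number $q$ of cumulants, which is polynomial in $p$. For $L\ge6$ and $p\ge\max(L,9)$ it is $L^{\Theta(p)}$. The lower bound comes from sums of exponentially many independent sources whose cumulants have no other decomposition. For $L=6$ and large $p$, we also construct a model with polynomially many confounders whose reversed causal order is compatible, but only with exponentially many. These examples are nongeneric and concern exact matching. For fixed $L$ and a fixed moment bound, accuracy $\delta$ requires only $O(q\log(q/\delta))$ confounders.

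## 1 Introduction

In linear non-Gaussian models, the observed distribution identifies the causal order under faithfulness, even with latent confounders [Shimizu et al., 2006, Hoyer et al., 2008, Salehkaleybar et al., 2020]. Cumulant methods use only finitely many moments, and the order they need grows with the number $m$ of confounders. A researcher holding cumulants through order $L$ may reject a causal order for several values of $m$ and still face the objection that more confounders would explain the data. CausalSmith [2026] fixes $m$, asks for an exact atlas of real feasibility at that $m$, and lists uncertainty about $m$ as unresolved.

**Target and decision.** We fix $L$ and leave $m$ free. A causal order is rejected only if no model with that order, and with any finite number of confounders, reproduces the cumulants. This is a conjunction of infinitely many feasibility problems. We ask whether it reduces to finitely many, and how large $m$ must be taken.

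**Contributions.** There are four findings.

1. A number of confounders depending only on $p$ and $L$ always suffices (Theorem 1). A single finite atlas then decides feasibility for every $m$ (Corollary 1).
2. This number is polynomial in $p$ through order five and exponential in $p$ from order six (Theorems 2 and 3).
3. A causal order can be rejected for all $m$ up to an exponential threshold and be compatible beyond it, although the true model has polynomial size (Theorem 4).
4. For approximate matching, the number of confounders needed is logarithmic in the inverse accuracy (Theorem 5).

The closest cumulant results tie the truncation order to $m$. Chen et al. [2025] use order $2m+3$. Schkoda et al. [2024] obtain generic rank conditions at order about $m+\sqrt{2m}$. Both handle an unknown $m$ by raising the order. The closest result in spirit is that of Rosset et al. [2018], extended by Fraser [2020]. They bound the number of states of each latent variable when the observed variables are discrete, and deduce that those models are semialgebraic.

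**Table 1: Comparison with the closest results**

| Work | Information used | Latent structure | Conclusion |
|---|---|---|---|
| CausalSmith [2026] | bivariate cumulants through order $2m+1$ or $2m+2$ | same fixed $m$ for both arrows | generic exclusion of the opposite arrow |
| Chen et al. [2025], Schkoda et al. [2024] | pairwise cumulants of order growing with $m$ | $m$ inferred from ranks | direction under nondegeneracy |
| Rosset et al. [2018] | a finite probability table | fixed network, any latent state spaces | bound on latent states, semialgebraicity |
| This paper | cumulants through a fixed order $L$ | any finite $m$ | bound on $m$, its growth rate, decidability |

The discrete bounds follow from Carathéodory's theorem, because mixing is convex. Independent sources combine by convolution, and the cumulant vectors of a single source do not form a convex cone. A random sign has variance $c_2=1$ and fourth cumulant $c_4=-2$, and half of this pair violates the necessary inequality $c_4\ge-2c_2^2$. Theorem 3 shows that the conclusion of Carathéodory's theorem fails as well, by an exponential margin.

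**A two-variable interpretation.** Let $X=R_1$ and $Y=2X+R_2$, with independent random signs. Any centered pair with the same cumulants through order four satisfies $X^2=(Y-2X)^2=1$ almost surely, so $X$ is a function of $Y$. Under $Y\to X$, the own noise of $X$ would give it positive conditional variance given $Y$. Four orders of cumulants therefore exclude the reverse arrow for every $m$. Corollary 1 decides when such an exclusion holds in general.

Two proof ideas are borrowed. The upper bound adapts the proof of the degree principle for multisymmetric polynomials by Görlach et al. [2016], which extends Timofte [2003]. The approximation theorem adapts the exchange argument of Eisenbrand and Shmonin [2006]. The main new argument is the rigidity construction behind Theorems 3 and 4.

## 2 Setup and assumptions

### 2.1 Sources and decompositions

Fix $p\ge2$ and $L\ge2$. For a centered random vector $Z$ in $\mathbb R^p$ with finite $L$-th moment, let $T_L(Z)\in\mathbb R^q$ list its joint cumulants of orders $2,\dots,L$. Here
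$$q=\binom{p+L}{L}-p-1.$$
We write $c_r(\xi)$ for the $r$-th cumulant of a scalar variable, and $|\cdot|$ for the Euclidean norm.

**Definition 1** (Sources and rank). A *source* is a random vector $u\xi$, where the *loading* $u\in\mathbb R^p$ is nonzero and $\xi$ is a centered real variable with positive variance and finite $L$-th moment. A *decomposition* of $t\in\mathbb R^q$ is a finite list of sources $S_j$ with $t=\sum_jT_L(S_j)$. Two decompositions are the same if they agree up to reordering and equality in law. The *rank* of $t$ is the least length of a decomposition.

The order-$r$ block of $T_L(u\xi)$ is $c_r(\xi)u^{\otimes r}$. Cumulants add over independent summands, so a decomposition realizes $t$ by a sum of independent sources.

### 2.2 The causal model

**Assumption 1** (Linear acyclic structure). For an ordering $\pi$ of the observed variables,
$$X=\Lambda X+\Gamma H+\varepsilon,$$
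where $\Lambda_{ij}=0$ unless $j$ precedes $i$ in $\pi$. The matrix $\Gamma\in\mathbb R^{p\times m}$ is unrestricted.

**Assumption 2** (Independent shocks). The confounders $H_1,\dots,H_m$ and own noises $\varepsilon_1,\dots,\varepsilon_p$ are mutually independent, centered and non-Gaussian, with positive variances and finite $L$-th moments.

### 2.3 Real feasibility

**Definition 2** (Feasible sets and saturation number). Let $F^\pi_{m,L}$ be the set of vectors $T_L(X)$ over all models satisfying Assumptions 1 and 2 with order $\pi$ and at most $m$ confounders. Put $F^\pi_{\infty,L}=\bigcup_mF^\pi_{m,L}$. The *saturation number* is
$$m^*(p,L)=\inf\{m:F^\pi_{m,L}=F^\pi_{\infty,L}\}.$$
By symmetry it does not depend on $\pi$.

For $p=2$, requiring a nonzero edge and merging parallel sources gives the real feasible cumulant vectors of CausalSmith [2026] with at most $m$ middle slots.

## 3 Main results

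The first result shows that the saturation number is finite.

**Theorem 1** (Universal bound). *Every model satisfying Assumptions 1 and 2 has the same $T_L(X)$ as a model with the same $\Lambda$, the same own-noise laws, and at most $(2L-1)^{p+L-2}$ confounders. Hence*
$$m^*(p,L)\le(2L-1)^{p+L-2}.$$

No genericity is assumed. The theorem therefore yields the feasibility labels requested in Remark 3 of CausalSmith [2026], for all $m$ at once.

**Corollary 1** (One atlas for every number of confounders). *Each set $F^\pi_{\infty,L}$ is semialgebraic. Given $p$ and $L$, one can compute a finite cylindrical decomposition of $\mathbb R^q$ such that, for every $\pi$, the number*
$$\inf\{m:t\in F^\pi_{m,L}\}\in\{0,1,\dots\}\cup\{\infty\}$$
*is constant on each cell, and one can compute these constants. The same holds under any further semialgebraic restriction, with rational coefficients, on $\Lambda$ and the own-noise cumulants through order $L$.*

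At low orders a Carathéodory bound holds despite the lack of convexity.

**Theorem 2** (Orders at most five). *If $L\le5$, Theorem 1 holds with $q$ confounders. In particular $m^*(p,L)\le q=O(p^L)$.*

One more order changes the answer.

**Theorem 3** (Exponential rigidity from order six). *Let $L\ge6$, $d=\lfloor L/2\rfloor$, $n\ge1$ and $p\ge2n+3$. There are $N=d^n$ pairwise nonparallel vectors $u_j\in\mathbb R^p$ and centered two-point variables $\xi_j$ such that*
$$t=\sum_{j=1}^NT_L(u_j\xi_j)$$
*has no other decomposition, of any length. Consequently, for $p\ge5$,*
$$\lfloor L/2\rfloor^{\lfloor(p-3)/2\rfloor}-p\ \le\ m^*(p,L)\ \le\ (2L-1)^{p+L-2}.$$
*For $p\ge\max(L,9)$ this gives $\log m^*(p,L)=\Theta(p\log L)$, with absolute constants.*

For $L=6$, a list of $O(p^6)$ numbers thus determines the loadings and the entire laws of exponentially many sources. Theorem 3 concerns data that no small model fits. The next theorem shows that the exponential range matters even when a small model does fit.

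**Theorem 4** (Reversal only under exponential confounding). *Let $n\ge1$ and $p\ge44n+66$. Let $\pi$ be an order and $\bar\pi$ its reverse. There is a vector $t$ of cumulants through order six such that:*

- *(Small true model.) $t\in F^\pi_{p^6,\,6}$.*
- *(Rejection.) $t\notin F^{\bar\pi}_{m,6}$ for every $m<3^n$.*
- *(Eventual compatibility.) $t\in F^{\bar\pi}_{\infty,6}$.*

The last result gives the cost of approximate matching.

**Theorem 5** (Approximation). *Consider a model satisfying Assumptions 1 and 2, and put $B=\sum_{r=2}^L(2r)^r\,\mathbb E|X|^r$. For every $m\ge q$ there is a model $X'$ with the same $\Lambda$, the same own-noise laws, and at most $m$ confounders, such that*
$$\|T_L(X')-T_L(X)\|_\infty\le3qB\,2^{-m/q}.$$

## 4 Discussion and extensions

### 4.1 Interpretation

At the population level, the number of confounders need not be a maintained input. Rejection at the bound of Theorem 1 is rejection for every $m$. Because $\Lambda$ and the own noises are preserved, this also covers hypotheses such as a sign restriction on an effect or a floor on each own-noise variance.

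The exponential growth comes entirely from real feasibility. If the weights $c_r$ were free numbers, as they are in the complex cumulant varieties, then $\binom{p+L-1}{L}$ fixed loadings would represent every $t$. The obstruction is therefore invisible to dimension counts on those varieties.

Theorem 5 has a statistical consequence. Suppose an upper bound on $B$ and a confidence region for $T_L(X)$ are available. Enlarge the region by $3qB\,2^{-m/q}$ in each coordinate, and reject $\pi$ if the enlarged region misses $F^\pi_{m,L}$. This test keeps the nominal level whatever the true number of confounders. At sample size $s\ge2$, the choice $m=\lceil q\log_2s\rceil$ makes the enlargement at most $3qB/s$.

### 4.2 Limitations and future work

Corollary 1 gives a decision procedure, but not a practical one. The examples in Theorems 3 and 4 use rare shocks on many widely separated scales. By Theorem 5, any such example must be extremely sensitive to perturbation. Theorem 4 concerns a full causal order in high dimension. For $p=2$ we obtain $m^*(2,L)\le(2L-1)^L$, and we do not know whether the true growth in $L$ is polynomial.

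# Appendices

## A Auxiliary lemmas

Three classical facts are used.

- **(E1)** If $\mathbb E|\xi|^L<\infty$, some finitely supported law has the same moments as $\xi$ through order $L$. This is Richter's theorem [Schmüdgen, 2017, Chapter 1].
- **(E2)** If $m_0=1$ and $(m_{i+j})_{0\le i,j\le3}$ is positive definite, then $m_0,\dots,m_6$ are the moments of a probability law [Schmüdgen, 2017, Chapter 9].
- **(E3)** Quantifiers can be eliminated algorithmically from polynomial conditions with rational coefficients, and a cylindrical decomposition adapted to finitely many such conditions can be computed [Basu et al., 2006, Chapter 11].

**Lemma 1** (Causal orders and loadings). *A vector $t$ lies in $F^\pi_{m,L}$ if and only if it has a decomposition of length at most $m+p$ with the following property. For each variable $i$, some loading has its first nonzero entry, in the order $\pi$, at $i$.*

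*Proof.* We have $X=(I-\Lambda)^{-1}(\varepsilon+\Gamma H)$. The matrix $(I-\Lambda)^{-1}$ ranges over all unit lower triangular matrices in the order $\pi$, and $(I-\Lambda)^{-1}\Gamma$ is arbitrary. Non-Gaussianity is no restriction, since (E1) replaces any source by a finitely supported one. ∎

**Lemma 2** (Polynomial parametrization). *There are integer polynomials $P_r$ on $\mathbb R^{L-2}$, with $\deg P_r\le r-2$, such that the vectors $(P_r(\chi))_{r=2}^L$ are exactly the cumulant vectors of centered variables with variance one and finite $L$-th moment.*

*Moreover, every nondegenerate centered variable with four moments satisfies $c_4\ge c_3^2/c_2-2c_2^2$. Every $(c_2,c_3,c_4,c_5)$ with $c_2>0$ that satisfies this inequality strictly is realized.*

*Proof.* Consider finite symmetric tridiagonal matrices $J$, indexed from $0$, with diagonal $(0,a_1,a_2,\dots)$ and off-diagonal $(1,b_2,b_3,\dots)$. By the spectral theorem, the numbers $(J^r)_{00}$ are the moments of a centered law with variance one. Every finitely supported such law arises this way: write multiplication by the variable in the basis of orthonormal polynomials. By (E1), all truncated moment sequences arise.

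The entry $(J^r)_{00}$ is a sum over closed walks from $0$. For $r\le L$ it involves only the first $L-2$ entries of $(a_1,b_2,a_2,b_3,\dots)$, which we call $\chi$. Each contributing walk uses the edge of weight one at least twice, so the degree is at most $r-2$. The moment–cumulant formula preserves this bound.

Finally, $P_3=a_1$ and $P_4=a_1^2+b_2^2-2$, while $P_5-a_2b_2^2$ depends only on $a_1$ and $b_2$. Rescaling gives the last two claims. ∎

We now introduce the sixth-order functional that drives both lower bounds. For a centered $\xi$ with six moments and variance $v>0$, put
$$D_1=c_3-c_2,\qquad D_2=c_4-2c_3+c_2,\qquad D_4=c_6-6c_5+13c_4-12c_3+4c_2,$$
$$\mu=\mathbb E(\xi^2-\xi-v)^2=D_2+2v^2,\qquad \psi_{a,z}=D_4+a(16D_2-4D_1)+16z^2v.$$
For fixed $a$ and $z$, the functional $\psi_{a,z}$ is linear in the cumulants.

For $\theta>0$, let $\eta_\theta$ be the centered variable supported on the two roots of $s^2-s-\theta$. A variable has this law exactly when $v=\theta$ and $\mu=0$. Each moment and each cumulant of $\eta_\theta$ of order at least two equals $\theta+O(\theta^2)$ as $\theta\to0$.

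**Lemma 3** (Scalar inequalities). *Let $v\le1/72$, $a\ge0$, $z\in\mathbb R$ and $h=z-a$.*

*(a) We have $\psi_{\theta,\theta}(\eta_\theta)=0$, and in general*
$$\psi_{a,z}\ \ge\ 8v(v-z)^2+(12a-9v-18\mu)\mu-32v^2|h|-16vh^2.$$

*(b) If $\mu\ge v/4$, then $\psi_{a,z}\ge-120\mu^2$.*

*(c) Let $d\ge3$ and $\mathbb E\xi^{2d}<\infty$. Then $c_{2d}\ge\frac12\mathbb E\xi^{2d}-Cv^d$. If also $\mu\le v/4$ and $v\le c$, then $c_{2d}\ge cv$. The constants $c,C>0$ depend only on $d$.*

*Proof.* Take a matrix $J$ for $\xi/\sqrt v$ as in Lemma 2. Delete row and column $0$ of $\sqrt v\,J$. Let $\rho$ be $v$ times the spectral measure of the remaining matrix at its first basis vector, and put $\beta_r=\int s^{r-2}d\rho$. These are the Boolean cumulants of Speicher and Woroudi [1997].

Splitting closed walks at their returns to $0$ shows that the moments of orders $2,\dots,6$ are
$$\beta_2=v,\quad\beta_3,\quad\beta_4+v^2,\quad\beta_5+2v\beta_3,\quad\beta_6+2v\beta_4+\beta_3^2+v^3.$$
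Hence
$$c_3=\beta_3,\quad c_4=\beta_4-2v^2,\quad c_5=\beta_5-8v\beta_3,\quad c_6=\beta_6-13v\beta_4-9\beta_3^2+16v^3.$$
In particular $D_1=\int(s-1)\,d\rho$ and $\mu=\int(s-1)^2d\rho$. Define
$$\omega=\int(s-1)(s-2)\,d\rho=\mu-D_1,\qquad R=\int(s-1)^2(s-2)^2d\rho.$$
Cauchy–Schwarz gives $\omega^2\le vR$ and $D_1^2\le v\mu$. Substituting $\beta_3=v+D_1$ and $\beta_4=v+2D_1+\mu$ gives
$$D_4=R+4vD_1-13v\mu-9D_1^2+16v^3.\tag{1}$$

(a) By (1),
$$\psi_{a,z}=R+16v(v-z)^2+32v^2h+(12a-9v)\mu-4(v-z)\omega-4h\omega-9D_1^2.$$
For $\eta_\theta$ we have $\rho=\theta\delta_1$, so this vanishes at $a=z=\theta$. The inequality follows from
$$4|(v-z)\omega|\le\tfrac R2+8v(v-z)^2,\qquad4|h\omega|\le\tfrac R4+16vh^2,\qquad9D_1^2\le18\mu^2+18vR\le18\mu^2+\tfrac R4.$$

(b) Here $v\le4\mu$ and $|D_1|\le2\mu$. So $16D_2-4D_1\ge8\mu-32v^2\ge0$, and (1) gives $D_4\ge-(32+52+36)\mu^2$.

(c) Define $K$ by $\mathbb E\xi^{2d}=vK^{2d-2}$. Jensen's inequality for the probability measure $\xi^2d\mathbb P/v$ gives $\mathbb E|\xi|^r\le vK^{r-2}$ for $2\le r\le2d$. The difference $c_{2d}-\mathbb E\xi^{2d}$ is a fixed combination of products of $k$ moments, with $2\le k\le d$. Each product is at most $v^kK^{2d-2k}$ in absolute value. For $C'\ge1$, this is at most $\mathbb E\xi^{2d}/C'$ if $K^2\ge C'v$, and at most $(C'v)^d$ otherwise. A large $C'$ gives the first claim.

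If $\mu\le v/4$, then $\mathbb E\xi^4\ge\beta_4\ge(\sqrt v-\sqrt\mu)^2\ge v/4$. Thus $K\ge1/2$, and the second claim follows. ∎

The next lemma constructs a cumulant vector with exactly two decompositions. Let $\mathcal O$ be the 64 vertices of $\{0,1\}^7$ of odd weight, and $\mathcal E$ the 63 nonzero vertices of even weight. A sevenfold finite difference annihilates every polynomial $P$ of degree at most six. This gives Prouhet's classical identity
$$\sum_{a\in\mathcal O}P(a)=P(0)+\sum_{a\in\mathcal E}P(a).\tag{2}$$
Below, $o(\tau)$ means $\tau$ times a quantity tending to zero. Thus $\tau=o(\tau)$ forces $\tau=0$ eventually.

**Lemma 4** (Two-state switch). *For all sufficiently small $\theta>0$, the vector $t_\theta=\sum_{a\in\mathcal O}T_6(a\eta_\theta)$ has exactly two decompositions, namely $(a\eta_\theta)_{a\in\mathcal O}$ and $(a\eta_\theta)_{a\in\mathcal E}$.*

*Proof.* Both are decompositions by (2). Suppose that a third one, $(S_k)_k$, exists along a sequence $\theta\to0$. We pass to subsequences freely.

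1. **First-order structure.** The total variance is $O(\theta)$. Applying Lemma 3(c) to each coordinate gives $\sum_k\mathbb E|S_k|^6=O(\theta)$. Hence $\sum_k\mathbb E|S_k|^r=O(\theta)$ for $2\le r\le6$, and the summed cumulants differ from the summed moments by $O(\theta^2)$. So the moments of orders $2,\dots,6$ of $\nu=\theta^{-1}\sum_k\operatorname{Law}(S_k)$ converge to those of $\sum_{a\in\mathcal O}\delta_a$.

   In particular $\int Q\,d\nu\to0$ for $Q(s)=(1+|s|^2)\sum_is_i^2(s_i-1)^2$. Outside any fixed neighborhood of the nonzero vertices, $|s|^2+|s|^6\le CQ(s)$. Choose balls $B_a$ around these vertices so small that no line through the origin meets two of them. We may assume $\nu(B_a)\to w_a$, and then $\sum_aw_a\delta_a$ has the limiting moments.

   On the cube, the monomials of degrees $2,\dots,6$ give all 126 multilinear monomials of degrees $1,\dots,6$. These are linearly independent functions on the 127 nonzero vertices. So (2) spans the relations they satisfy, and for some $\lambda\in[0,1]$ we have $w_a=\lambda$ on $\mathcal O$ and $w_a=1-\lambda$ on $\mathcal E$.

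2. **Leading sources.** Put $S_k$ in class $a$ if its line meets $B_a$. Class $a$ has total covariance $\theta w_aaa^\top+o(\theta)$. Unclassified sources have total variance $o(\theta)$.

   Fix a coordinate $i$. Let $v_k$ and $\mu_k$ refer to the $i$-th coordinate of $S_k$, both being zero if that coordinate vanishes. The $i$-th marginal of $t_\theta$ consists of 32 copies of $\eta_\theta$. Summing $D_2$ therefore gives
   $$0\le\sum_k\mu_k=2\sum_kv_k^2-64\theta^2\le64\theta^2\big(\lambda^2+(1-\lambda)^2-1\big)+o(\theta^2).$$
   Thus $\lambda\in\{0,1\}$ and $\sum_k\mu_k=o(\theta^2)$. Also, each class with $w_a=a_i=1$ has $\sum v_k^2\sim\theta^2$ and $\sum v_k\sim\theta$, so it contains a source with $v_k\sim\theta$. The covariance of this *leading* source is dominated by that of its class, and so equals $\theta aa^\top+o(\theta)$. Every class with $w_a=1$ has one leading source, and all other sources have total variance $o(\theta)$.

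3. **Exactness.** Fix $i$ again. For the 32 leading sources with $a_i=1$, put $\Delta_k=(v_k-\theta)^2+\mu_k$. Over all other sources put $V=\sum v_k$ and $W=\sum\mu_k$. Then $\tau=V+\sqrt W$ is $o(\theta)$.

   The values of $\psi_{\theta,\theta}$ sum to zero, so Lemma 3(a) gives $\theta\sum\Delta_k\le9VW+18W^2=O(\tau^3)$. Hence $\Delta_k=o(\tau^2)$. Summing variances gives $V=o(\tau)$. Summing
   $$D_2+4\theta v=\mu-2v^2+4\theta v=2\theta^2+\mu-2(v-\theta)^2$$
   gives $W\le2V^2+o(\tau^2)$. So $\tau=o(\tau)$, and eventually $\tau=0$ and $\Delta_k=0$.

   This holds for every $i$. Only the leading sources remain, and the nonzero coordinates of each have law $\eta_\theta$. These coordinates are multiples of one variable and have the same nonzero third moment, so they are equal. The decomposition is one of the two listed, a contradiction. ∎

## B Verification scope

The proofs rely on (E1)–(E3) and standard linear algebra and analysis. They use no computer calculation and have not been machine-checked. The arguments adapted from Görlach et al. [2016] and Eisenbrand and Shmonin [2006] are given in full.

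## C Proofs of the main results

### Proof of Theorem 1

Let $t$ be the cumulant vector of the confounding term $(I-\Lambda)^{-1}\Gamma H$. It suffices to bound the rank of $t$, since any decomposition of $t$ supplies a new pair $\Gamma,H$.

Put $k=p+L-2$ and define $f(\chi,u)=(P_r(\chi)u^{\otimes r})_{r=2}^L$ on $\mathbb R^k$. By Lemma 2, $f$ has degree at most $2L-2$, and its image consists of $0$ and the cumulant vectors of sources. Write $t=\sum_{j=1}^mf(\zeta_j^0)$. For $\lambda>0$, minimize the coercive function
$$\sum_{j=1}^m\sum_{i=1}^k\zeta_{ji}^{2L}+\lambda\Big|\sum_{j=1}^mf(\zeta_j)-t\Big|^2$$
over $(\mathbb R^k)^m$. At a minimizer put $w=2\lambda(\sum_jf(\zeta_j)-t)$. Every $\zeta_j$ solves the same system
$$2L\,\zeta_i^{2L-1}+\partial_i\langle w,f\rangle(\zeta)=0,\qquad1\le i\le k.$$
The second term has degree below $2L-1$. The quotient algebra of this system is therefore spanned by the monomials with all exponents below $2L-1$. So the system has at most $(2L-1)^k$ solutions, and the $\zeta_j$ take at most that many distinct values.

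Comparison with $\zeta^0$ shows that the minimizers stay bounded and that $\sum_jf(\zeta_j)\to t$ as $\lambda\to\infty$. A subsequential limit represents $t$ exactly and still takes at most $(2L-1)^k$ distinct values. Discard the zero terms. Replace each group of equal sources by a sum of independent copies, which is a single source. ∎

### Proof of Corollary 1

Parametrize each own noise by a positive scale and a vector $\chi$, and each confounder by $f$. The entries of $(I-\Lambda)^{-1}$ are polynomials in $\Lambda$. So $F^\pi_{m,L}$ is the image of a semialgebraic set under a polynomial map with rational coefficients. This remains true under the stated restrictions, which Theorem 1 preserves. Only $m\le(2L-1)^{p+L-2}$ need be considered. Apply (E3) to these finitely many sets. ∎

### Proof of Theorem 2

We shorten any decomposition to length at most $q$ while keeping its loadings. For a source with scalar cumulants $c=(c_2,\dots,c_5)$, consider two affine paths, omitting entries of order above $L$:
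$$\mathsf A(\lambda)=\big(\lambda c_2,\ \lambda c_3,\ \lambda(c_4+2c_2^2)-2(2\lambda-1)c_2^2,\ \lambda c_5\big),\qquad\lambda\ge\tfrac12,$$
$$\mathsf B(\lambda)=\big(\lambda c_2,\ \lambda c_3,\ \lambda(c_4+2c_2^2),\ \lambda c_5\big),\qquad\lambda\ge0.$$
We have $\mathsf A(1)=c$, $\mathsf A(\frac12)=\mathsf B(\frac12)$ and $\mathsf B(0)=0$. Since $c_4+2c_2^2\ge c_3^2/c_2$, and $2\lambda-1<\lambda^2$ for $\lambda\ne1$, Lemma 2 shows that every nonzero point of either path is realized.

Start each source on its path $\mathsf A$ at $\lambda=1$. If more than $q$ sources remain, their velocity vectors in $\mathbb R^q$ are linearly dependent. Move the parameters along a dependence, signed so that at least one parameter decreases. The total cumulant vector does not change.

Stop when a source on $\mathsf A$ reaches $\frac12$ or a source on $\mathsf B$ reaches $0$. Transfer the former to $\mathsf B$ and delete the latter. Each source is transferred at most once and deleted at most once, so the process ends with at most $q$ sources. ∎

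### Proof of Theorem 3

We may assume $L=2d$, since further cumulants only add constraints. We may also assume $p=2n+3$, since a coordinate of variance zero vanishes in every source. Constants depend only on $n$ and $d$.

The construction gives the sources geometrically decreasing variances. We show that a rival decomposition must contain a near copy of the largest source. The error of that copy is then too small to hide the next source, and so on.

**1. The loadings.** Name the coordinates $u=(x,b_1,\dots,b_n,y_1,\dots,y_n,z,w)$ and write $y=y_n$. Fix a small $\alpha>0$. Put $y_0=\alpha$ and $A=nd^2+3$. Let $Q_k$ be the polynomial of degree below $d$ with $Q_k(i)=\alpha^{id^{k-1}}$ for $0\le i<d$. On the chart $x=1$, let $g(u)$ be the vector with components
$$\prod_{i=0}^{d-1}(b_k-i)\quad(1\le k\le n),\qquad y_k-y_{k-1}Q_k(b_k)\quad(1\le k\le n),\qquad z-y^2,\qquad|u|^2-A.$$
These have degree at most $d$, and their coefficients are bounded uniformly in $\alpha$.

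For $1\le j\le N$, let $u_j$ be the zero of $g$ with $w>0$ whose entries $b_k$ are the base-$d$ digits of $j-1$, least significant first. At $u_j$ we have $w\ge1$ and
$$y^2=z=\theta_j:=\alpha^{2j}.$$
The $u_j$ are distinct and have $x=1$, so they are pairwise nonparallel. The Jacobian of $g$ at $u_j$ is triangular, with diagonal entries of absolute value at least one. Hence there is $\delta_0>0$, independent of $\alpha$, such that on the chart
$$|u-u_j|\le C|g(u)|\quad\text{whenever }|u-u_j|\le\delta_0.\tag{3}$$
Set $t=\sum_jT_L(u_j\eta_{\theta_j})$.

**2. Three linear functionals.** Scale every source with nonzero first loading so that $x=1$. A polynomial $P$ of degree at most $r$ on the chart, homogenized to degree $r$, defines a linear functional of the order-$r$ cumulant tensor. Its value on such a source is $c_r(\xi)P(u)$. Thus
$$\Phi=|u|^2D_2+4Ay^2v,\qquad\Psi=\psi_{y^2,z},\qquad G=|g(u)|^2c_L$$
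extend to linear functionals on $\mathbb R^q$. They satisfy
$$\Phi(t)=2A\sum_j\theta_j^2,\qquad\Psi(t)=G(t)=0.$$
On a source with $x=0$, homogenization gives $\Phi=(|u|^2+4Ay^2)c_2$ and $\Psi=(20y^2+16z^2)c_2\ge0$.

For any source let $\sigma=\mathbb E|u\xi|^2$. Let $v\le\sigma$ be the variance of its first coordinate, and put $e=\Phi+2\sigma v$. Then $e\ge0$ always, and
$$e=|u|^2\mu+4Ay^2v\qquad\text{when }x=1.$$
Call a source *regular* if $x=1$ and $\mu\le v/4$. Put $\gamma=v|g(u)|^2$ for regular sources and $\gamma=0$ for the others.

An irregular source has $\sigma\le4e$. For small $\sigma$, Lemma 3(c) therefore gives
$$G\ge c\gamma\quad\text{(regular)},\qquad G\ge-C\sigma^d\ge-Ce^3\quad\text{(irregular)}.\tag{4}$$
Also, every source with small $\sigma$ satisfies
$$\Psi\ge-C(\sigma^3+\sigma e+e^2+\gamma).\tag{5}$$
For regular sources this follows from Lemma 3(a), because $\mu\le e$, $vh^2\le\gamma$ and $2v^2|h|\le v^3+vh^2$. For irregular sources it follows from Lemma 3(b), or from $\Psi\ge0$ when $x=0$.

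**3. The induction.** Suppose that $t$ has a different decomposition along a sequence $\alpha\to0$. Its total variance is $O(\alpha^2)$, so (4) and (5) apply to all its sources. Put $\theta_0=1$ and $\theta_{N+1}=0$. We prove the following statement for $0\le j\le N$.

> $(\mathrm H_j)$ There are distinct *matched* sources $S_1,\dots,S_j$ in the rival decomposition such that $S_i$ has $x=1$, $u-u_i\to0$, $v\sim\theta_i$ and $\mu=o(\theta_i)$. If $V=\sum\sigma$ and $W=\sum e$ over the unmatched sources, then $\tau:=V+\sqrt W=o(\theta_j)$.

For $j=0$ we have $V=O(\theta_1)$ and $W\le\Phi(t)+2V^2=O(\theta_1^2)$. So $(\mathrm H_0)$ holds.

**4. Matched sources are more accurate than the remainder.** Assume $(\mathrm H_j)$. Matched sources are eventually regular. Let $\Omega$ be the sum of $\gamma$ over all sources. From $G(t)=0$ and (4),
$$\Omega\le CW^3\le C\tau^6.\tag{6}$$
For $S_i$ put $\delta_i=|u-u_i|$ and $\Delta_i=(v-\theta_i)^2+\mu$. By (3) and (6), $v\delta_i\le C\sqrt\Omega\le C\tau^3$. Both $y^2$ and $z$ are within $C\delta_i$ of $\theta_i$, and $\mu\le v$. So Lemma 3(a) gives
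$$\Psi(S_i)\ \ge\ 8v(v-\theta_i)^2+(12\theta_i-9v-18\mu)\mu-Cv\delta_i\ \ge\ \theta_i\Delta_i-C\tau^3.$$
By (5), the unmatched sources contribute at least $-C(V^3+VW+W^2+\Omega)\ge-C\tau^3$ to $\Psi$. Since $\Psi(t)=0$ and $\tau=o(\theta_j)$,
$$\Delta_i\le C\tau^3/\theta_j=o(\tau^2),\qquad v\delta_i=o(\tau^2).\tag{7}$$
Thus $S_i$ has covariance $\theta_iu_iu_i^\top+o(\tau)$, and
$$\Phi(S_i)=A\big(2\theta_i^2+\mu-2(v-\theta_i)^2\big)+O(v\delta_i)=2A\theta_i^2+o(\tau^2).$$

Subtracting the matched sources from $t$ gives
$$\sum_{\rm unmatched}\operatorname{Cov}=\sum_{i>j}\theta_iu_iu_i^\top+o(\tau),\qquad\sum_{\rm unmatched}\Phi=2A\sum_{i>j}\theta_i^2+o(\tau^2).\tag{8}$$
Write $\theta=\theta_{j+1}$. Then $V\le C\theta+o(\tau)$ and $W\le2V^2+C\theta^2+o(\tau^2)$. Absorbing the $o(\tau)$ terms yields
$$\tau\le C\theta.\tag{9}$$

**5. Matching the next source.** Let $j<N$. In this step all sums run over unmatched sources. By (8) and (9), their total covariance is $\theta u_{j+1}u_{j+1}^\top+o(\theta)$. Hence
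$$V\sim A\theta,\qquad\sum v\sim\theta,\qquad\sum_{x=1}v\,|u-u_{j+1}|^2=o(\theta).\tag{10}$$
The last estimate comes from the nonnegative quadratic form $|u-xu_{j+1}|^2$, which vanishes at $u_{j+1}$.

Let $\mathcal K$ be the set of regular unmatched sources with $|u-u_{j+1}|\le\delta_0$. Irregular sources have total variance at most $4W=O(\theta^2)$, so (10) gives $\sum_{\mathcal K}v\sim\theta$. By (3), (6), (9) and Cauchy–Schwarz,
$$\sum_{\mathcal K}v\,|y^2-\theta|\le C\sqrt{\theta\Omega}=o(\theta^2).\tag{11}$$

Let $S_{j+1}$ be an unmatched source with the largest $v$, and call this value $v_*$. We bound $W$ below using (11), and above using (8):
$$4A\theta^2+\mu(S_{j+1})+o(\theta^2)\ \le\ W=\sum\Phi+2\sum\sigma v\ \le\ 2A\theta^2+2Vv_*+o(\theta^2).$$
Since $V\sim A\theta$ and $v_*\le(1+o(1))\theta$, this forces
$$v_*\sim\theta,\qquad\mu(S_{j+1})=o(\theta^2),\qquad W\sim4A\theta^2.$$
By (10), the loading of $S_{j+1}$ is $u_{j+1}+o(1)$. So $S_{j+1}$ lies in $\mathcal K$ and has $\sigma\sim A\theta$. By (11) it has $e\ge(4A+o(1))\theta^2$. Removing it leaves $V=o(\theta)$ and $W=o(\theta^2)$, which proves $(\mathrm H_{j+1})$.

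**6. Conclusion.** For $j=N$, (9) reads $\tau=0$, so there are no unmatched sources. By (7), $\delta_i=\Delta_i=0$ for every $i$. Thus $S_i$ has the law of $u_i\eta_{\theta_i}$, contrary to assumption. This proves uniqueness for all small $\alpha$.

For the bound on $m^*$, restrict to the span of the $u_j$ and choose coordinates in which some of them form the standard basis. Append independent variables to restore dimension $p$. By Lemma 1 the resulting vector lies in $F^\pi_{\infty,L}$. Projection onto the span shows that its rank is at least $N$. So $m^*(p,L)\ge N-p$, and we take $n=\lfloor(p-3)/2\rfloor$. For $p\ge9$ we have $N-p\ge N/2$, which with Theorem 1 gives the stated order of growth. ∎

### Proof of Theorem 4

Relabel so that $\bar\pi$ is the natural order $1,\dots,p$.

**1. Construction.** Take the vector of Theorem 3 with $L=6$, which has rank $3^n$. Restrict it to the span of its loadings, of dimension $k\le2n+3$. Choose coordinates $Z_1,\dots,Z_k$ in which the standard basis vectors $e_1,\dots,e_k$ are among the loadings. Multiply all loadings by a small $\kappa>0$, and call the result $t^\kappa$. It still has rank $3^n$, and $t^\kappa\to0$ as $\kappa\to0$.

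Fix $\theta<1/2$ as in Lemma 4, and write $\eta=\eta_\theta$. Place $3k$ blocks of seven variables before $Z$. To each block $b$ assign a vector $z_b\in\{e_1,\dots,e_k\}$, using each vector three times. For $a\in\{0,1\}^7$, let $u_{b,a}$ equal $a$ on block $b$, zero on the other blocks, and $z_b$ on $Z$. Put
$$t=\sum_b\sum_{a\in\mathcal O}T_6(u_{b,a}\eta)+t^\kappa.$$
This uses $22k\le p$ variables. Append the remaining $p-22k$ variables at the end as independent noises. Every variable is the position of the first nonzero entry of some loading, so $t\in F^{\bar\pi}_{\infty,6}$ by Lemma 1.

**2. The order $\bar\pi$ fixes every switch.** Consider any decomposition of $t$ with the property of Lemma 1 for $\bar\pi$. Its nonzero projections onto block $b$ decompose $t_\theta$. One of them loads only on the seventh variable of the block, which rules out $\mathcal E$. By Lemma 4, exactly 64 sources touch the block, with projections $a\eta$ for $a\in\mathcal O$.

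All nonzero block coordinates of a source have law $\eta$, and are therefore equal. So every source contributes nonnegatively to each covariance between different blocks. These covariances vanish in $t$, so no source touches two blocks.

Let $z_{b,a}$ be the $Z$-loading of the source with projection $a\eta$, and let $U_i$ be the $i$-th variable of block $b$. The cumulant
$$\operatorname{Cum}\big(U_i,\ U_i,\ Z_l-(z_b)_lU_i,\ Z_l-(z_b)_lU_i\big)$$
vanishes in $t$. In the rival decomposition it equals
$$c_4(\eta)\sum_{a\in\mathcal O,\ a_i=1}(z_{b,a}-z_b)_l^2.$$
Since $c_4(\eta)=\theta-2\theta^2\ne0$, every $z_{b,a}$ equals $z_b$.

The $Z$-projections of the other sources therefore decompose $t^\kappa$, so at least $3^n$ of them are nonzero. Each appended variable needs one further source that vanishes on all earlier variables. The length is thus at least $192k+3^n+(p-22k)$, which gives $m\ge3^n$.

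**3. A short decomposition.** By (2), the sources of block $b$ can be replaced by $u_{b,a}\eta$ for $a\in\mathcal E$, together with $u_{b,0}\eta$. The latter loads only on $Z$. These $3k$ freed sources merge into $k$ sources $e_l\eta'$, where $\eta'$ is a sum of three independent copies of $\eta$.

The variable $\eta'$ has four atoms, so its moment matrix in (E2) is positive definite. Its variance can therefore be lowered by a small $v_0>0$ while its cumulants of orders three to six stay fixed.

Choose $\binom{k+5}{6}$ vectors $f_i\in\mathbb R^k$ whose sixth tensor powers span the symmetric tensors. Their $r$-th powers then span for every $r\le6$. After a linear change of the $f_i$, we may assume $\sum_if_if_i^\top=I$. Lower the variance of each $e_l\eta'$ by $v_0$, and add a Gaussian variable of variance $v_0$ along each $f_i$. The total cumulant vector is unchanged.

By (E2), the scalar cumulants of these Gaussian variables can be perturbed freely in a neighborhood. For small $\kappa$, such perturbations absorb $t^\kappa$. Hence $t$ has a decomposition of length at most
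$$189k+k+\binom{k+5}{6}+(p-22k)\ \le\ p+p^6.$$

**4. Giving the short decomposition the order $\pi$.** The covariance in $t$ is nonsingular, so the loadings of the short decomposition span $\mathbb R^p$. Choose a basis among them, and order it so that its matrix has nonzero leading principal minors. This matrix factors as $M_1M_2$, with $M_1$ unit lower triangular and $M_2$ invertible upper triangular.

Apply $M_1^{-1}$ to the observed variables. The short decomposition now contains the columns of $M_2$, so Lemma 1 places the transformed vector in $F^\pi_{p^6,6}$. A unit lower triangular map preserves the position of the first nonzero entry of every loading. So both conclusions about $\bar\pi$ persist. ∎

### Proof of Theorem 5

Let $S_j$ be the nonzero confounder sources in $X$, and put $t_j=T_L(S_j)$. The moment–cumulant formula and Hölder's inequality give $\|t_j\|_\infty\le\sum_{r=2}^Lr^r\,\mathbb E|S_j|^r$. With independent random signs, for $2\le r\le L$,
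$$\sum_j\mathbb E|S_j|^r\le\mathbb E\Big(\sum_j|S_j|^2\Big)^{r/2}\le\mathbb E\Big|\sum_j\pm S_j\Big|^r\le2^r\,\mathbb E|X|^r.$$
The last step holds because each signed sum is a difference of two conditional expectations of $X$. Hence $\sum_j\|t_j\|_\infty\le B$.

Suppose there are $N>m$ confounders. The $2^N$ subset sums of the $t_j$ lie in a cube of side $B$. Divide each side into $\lceil2^{N/q}\rceil-1$ equal parts. There are fewer than $2^N$ cells, so two subset sums differ by at most $2B\,2^{-N/q}$ in every coordinate.

After removing common indices, call the two subsets $I$ and $J$, labelled so that $\sum_I\|t_j\|_\infty\ge\sum_J\|t_j\|_\infty$. Then $I$ is nonempty. Delete the sources in $I$, and replace each source in $J$ by a sum of two independent copies. The number of confounders decreases, the bound $B$ on the sum of norms persists, and the cumulant vector moves by at most $2B\,2^{-N/q}$.

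Repeat until at most $m$ confounders remain, and make them finitely supported by (E1). The total error is at most
$$2B\sum_{N>m}2^{-N/q}=\frac{2B\,2^{-m/q}}{2^{1/q}-1}\le3qB\,2^{-m/q}.\qquad∎$$
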